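# On signed labels and nonparametric mixture estimation across a narrow gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-component nonparametric mixture whose hidden label is determined by an observed covariate in $[0,1]^d$, $d\ge3$. The covariate is uniform in each group. Its two supports lie below and above unknown Lipschitz graphs, at vertical distance at least $\delta=n^{-\kappa}$, where $\kappa\in(1/d,1/2)$ is known. The gap may thus be much narrower than the spacing of the data, and the minimax misclassification error is $n^{-(1-2\kappa)/(d-2)+o(1)}$. We show that this error need not be passed on to the estimates of the mixture. Replacing predicted labels by nearly unbiased real-valued labels, and proving matching lower bounds, we find the minimax exponent for the weights at every such $\kappa$. The rate $n^{-1/2}$ persists for $\kappa<(d+1)/(d^2+2)$ and is lost for larger $\kappa$. For component densities on $[0,1]$ of smoothness $s\ge1$, the corresponding threshold for the oracle rate is $\min\{(d+1)/(d^2+2),\,(2d-3)/(2(d-1)^2)\}$. If the covariate densities are Hölder and bounded above and below, oracle rates remain attainable for some $\kappa>1/d$. If they are only bounded above and below, root-$n$ estimation of the weights requires a separation of order $(\log n/n)^{1/d}$.

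## 1 Introduction

Let $Y$ have density $\alpha_1f_1+\alpha_2f_2$, where $\alpha_i$ is the probability that a hidden label $I$ equals $i$, and $f_i$ is the density of $Y$ given $I=i$. When the $f_i$ are unrestricted, a sample of $Y$ identifies neither them nor the weights. The missing information is often supplied by conditionally independent measurements (Hall and Zhou, 2003; Vandermeulen and Scott, 2019).

Auray, Klutchnikoff and Rouvière (2015) take another route, which needs no conditional independence. They cluster a covariate $X$ and compute a kernel estimate within each cluster. Let $\hat I_k$ be the predicted labels and
$$\varphi_n=\max_{k\le n}\mathbb P(\hat I_k\ne I_k)$$
the maximal misclassification error. They prove that their estimates lose at most $O(\varphi_n)$, plus an exponentially small term, against an oracle that knows the labels. They also show that single linkage makes $\varphi_n$ negligible when the supports are separated by a large multiple of $(\log n/n)^{1/d}$.

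Separations of order $n^{-1/d}$, up to logarithms, also appear in Singh, Nowak and Zhu (2008), Maier, Hein and von Luxburg (2009), Arias-Castro (2011), and Klutchnikoff, Poterie and Rouvière (2022). These results concern the recovery of clusters. They leave open whether $\varphi_n$ is a real cost for estimating the mixture, and how much separation the oracle rates require.

We answer both questions, at the level of polynomial exponents, for two uniform clusters bounded by Lipschitz graphs in dimension $d\ge3$. In dimension three, with separation $n^{-\kappa}$, the minimax errors are as follows, up to factors $n^{o(1)}$.

| Range of $\kappa$ | Misclassification | Weights |
|---|---|---|
| $1/3<\kappa\le4/11$ | $n^{-(1-2\kappa)}$ | $n^{-1/2}$ |
| $4/11\le\kappa\le3/7$ | $n^{-(1-2\kappa)}$ | $n^{-(5-11\kappa)/2}$ |
| $3/7\le\kappa<1/2$ | $n^{-(1-2\kappa)}$ | $n^{-(1-2\kappa)}$ |

In the interior of the first range, every clustering procedure mislabels more than $n^{2/3}$ observations in the worst case. Yet our estimates of the weights and of the densities agree with the oracle estimates to first order. In the last range, clustering first is optimal for the weights.

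The upper bounds rest on an exact identity: the label of a point is a quadratic functional of the density of $X$, with coefficients depending only on the two density levels. The lower bounds come from an extrapolation in the thickness of the gap.

The closest precedent is volume estimation. The volume of a *single* support can be estimated faster than the support itself (Korostelev and Tsybakov, 1993; Baldin and Reiß, 2016; Arias-Castro, Pateiro-López and Rodríguez-Casal, 2019). There, every observation is known to belong to the set. Here a second cluster begins at a distance smaller than the spacing of the data.

We borrow several ideas. Efimov, Adamyan and Spokoiny (2019) detect gaps through a deficit of mass. Natarajan et al. (2013) use unbiased surrogates for corrupted labels. Flows of finite energy in dimension $d\ge3$ are classical (Lyons, 1983). Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019), unpredictable priors (Arias-Castro et al., 2008), and a form of local nondeterminism (Berman, 1973).

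Section 2 describes the model and the estimator. Section 3 gives the minimax results, and Section 4 concludes. All proofs are in Section 5.

## 2 An estimator based on signed labels

### 2.1 The statistical problem

Let $(Y_k,X_k,I_k)$, $k\le n$, be independent copies of $(Y,X,I)\in[0,1]\times[0,1]^d\times\{1,2\}$, with $d\ge3$. Only the pairs $(Y_k,X_k)$ are observed. Points are written $x=(u,v)$, with $u\in[0,1]^{d-1}$ horizontal and $v$ vertical. Distances $|\cdot|$ are in the supremum norm.

**Assumption 1.** There are 1-Lipschitz functions $a,b:[0,1]^{d-1}\to[1/4,3/4]$ with $b-a\ge\delta$ such that $X\in S_I$, where
$$S_1=\{v\le a(u)\},\qquad S_2=\{v\ge b(u)\}.$$
Moreover $\alpha_1\in[1/4,3/4]$.

**Assumption 2.** Given $I=i$, the covariate $X$ is uniform on $S_i$.

Thus $X$ has density $g=p_1\mathbb 1_{S_1}+p_2\mathbb 1_{S_2}$, with unknown levels $p_i\in[1/3,3]$. We denote this model by $\mathcal P(\delta)$. Unless stated otherwise,
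$$\delta=n^{-\kappa},\qquad 1/d<\kappa<1/2,\qquad\lambda=n\delta^d\to0.$$

Let $K$ be a bounded kernel supported in $[-1,1]$, and put $K_h(t,y)=h^{-1}K((t-y)/h)$ for $0<h\le1$. The oracle estimates are
$$\bar\alpha_i=\frac1n\sum_k\mathbb 1\{I_k=i\},\qquad \bar f_i(t)=\frac1{n\bar\alpha_i}\sum_k\mathbb 1\{I_k=i\}K_h(t,Y_k),$$
with $\bar f_i=0$ if $\bar\alpha_i=0$. Throughout, $n$ is large, and the constants $c,C$ do not depend on $n$, $h$ or the distribution.

### 2.2 Discussion of the model

Assumption 1 is the boundary fragment model of Korostelev and Tsybakov (1993), with two fragments. Their distance is at least $\delta/2$. The thickness $b-a$ is unknown and may vary; only the lower bound $\delta$ is known. The classes $\mathcal P(\delta)$ are nested, so our upper bounds also cover wider gaps.

Nothing is assumed about the dependence of $Y$ on $X$ within a group. Observations near the gap therefore cannot be discarded, because their responses may differ from all the others.

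Assumption 2 is relaxed in Section 3.3.

### 2.3 The estimator

Split the sample into four blocks whose sizes differ by at most one. Each block is processed in turn, with the covariates of the other three serving as auxiliary samples $\mathcal A_1,\mathcal A_2,\mathcal A_3$.

**Step 1: a band around the boundary.** Let $w$ be the smallest number such that $1/w$ is an integer and $n\delta^2w^{d-2}\ge C_0\log n$, where $C_0=C_0(d)$ is large. Then $\delta\le w\to0$.

Partition $[0,1]^{d-1}$ into cubes $B$ of side $w$. Let $\hat g_j$ be the histogram value of $\mathcal A_1$ on $B\times[jw,(j+1)w]$. On $B$, set $\hat a=jw$ for the first $j$ such that $|\hat g_j-\hat g_{j-1}|>\delta/(250w)$. If there is no such $j$, or if the value falls outside $[1/5,4/5]$, set $\hat a=1/2$. The band is
$$\mathcal B=\{|v-\hat a(u)|\le4w\}.$$
Let $q_1,q_2$ be the histogram values of $\mathcal A_1$ on $\{v\le1/4\}$ and $\{v\ge3/4\}$, truncated to $[1/3,3]$.

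**Step 2: telling the two edges of the gap apart.** Fix a smooth density $\pi$ with compact support in $(0,1)^{d-1}$. For $0<\eta\le1$, let
$$\pi_\eta(u,u')=\eta^{1-d}\pi\big(u+(u'-u)/\eta\big).$$
As a function of $u'$, this is a density on $[0,1]^{d-1}$ supported within distance $\eta$ of $u$. Let $\Psi$ be smooth, equal to 1 on $[-1/4,1/4]$ and to 0 outside $(-1/2,1/2)$. Define
$$\Theta(x,x')=\pi_{\delta/10}(u,u')\,\frac1\delta\Psi'\Big(\frac{v'-v}\delta\Big),\qquad \chi(x)=\int\Theta(x,x')g(x')\,dx'.$$
We will see that $\chi=p_1$ near the graph of $a$, and $\chi=-p_2$ near the graph of $b$, whatever the thickness of the gap. Let $\hat\chi(x)$ be the average of $\Theta(x,X')$ over $X'\in\mathcal A_2$.

Call a vector field $F$ on $\mathbb R^d$ *admissible* if it is bounded, is supported in $[0,1]^{d-1}\times[1/8,7/8]$, and has a bounded distributional divergence. For such a field, put
$$T[F]=\frac1{q_1(q_1+q_2)}\cdot\frac1{\#\mathcal A_3}\sum_{X\in\mathcal A_3}\operatorname{div}\big[(\hat\chi+q_2)F\big](X).$$
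This statistic estimates $\int_{S_1}\operatorname{div}F$.

**Step 3: signed labels.** Let $H$ be the trapezoidal function equal to 1 on $[-\delta/4,10w]$ and to 0 outside $(-\delta/2,11w)$. For $x\in\mathcal B$, and with $t=v'-v$, define
$$F_x(x')=H(t)\,\pi_{(t+\delta)/10}(u,u')\Big(\frac{u'-u}{t+\delta},\,1\Big).$$
This is a unit flow that starts just below $x$, spreads through a cone and ends above the band.

The *signed label* $W(x)$ is 1 below the band, 0 above it, and $T[F_x]$ inside it. Put $W_k=W(X_k)$. For the weights we use the vertical field
$$F_\star(u,v)=\big(0,\,(8w-|v-\hat a(u)-4w|)_+\big).$$
Let $\hat\alpha_1$ be the truncation to $[1/8,7/8]$ of
$$\frac1n\sum_k\Big(\mathbb 1\{X_k\text{ is below the band}\}+q_1T[F_\star]\Big),$$
where each term uses the auxiliary samples attached to the block of $k$. Finally, set $\hat\alpha_2=1-\hat\alpha_1$ and
$$\hat f_1(t)=\frac1{n\hat\alpha_1}\sum_kW_kK_h(t,Y_k),\qquad \hat f_2(t)=\frac1{n\hat\alpha_2}\sum_k(1-W_k)K_h(t,Y_k).$$

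**Theorem 2.1.** *Let*
$$e_n=\Big(\frac{w^3}{n\lambda\delta^2}\Big)^{1/2},\qquad e_n'=\Big(\frac w{n\lambda^2}\Big)^{1/2}.$$
*For every distribution in $\mathcal P(\delta)$, every $h\le1$ and $i=1,2$,*
$$\mathbb E|\hat\alpha_i-\bar\alpha_i|\le Ce_n,\qquad \mathbb E\|\hat f_i-\bar f_i\|_1\le C\,\frac{e_n+e_n'}{\sqrt h}.$$

No misclassification term appears. A single $W_k$ can be very noisy, but it is almost unbiased, and the errors average out.

## 3 Minimax rates

We have $w=n^{-\omega+o(1)}$, $e_n=n^{-\mu+o(1)}$ and $e'_n=n^{-\nu+o(1)}$, where
$$\omega=\frac{1-2\kappa}{d-2}<\frac1d,\qquad \mu=\frac{2d-1-(d^2+2)\kappa}{2(d-2)},\qquad \nu=\frac{3+\omega}2-d\kappa.$$
The equations $\mu=1/2$, $\mu=\omega$ and $\nu=1/2$ have the respective solutions
$$\kappa_1=\frac{d+1}{d^2+2},\qquad\kappa_2=\frac{2d-3}{d^2-2},\qquad\kappa_3=\frac{2d-3}{2(d-1)^2}.$$
All three lie in $(1/d,1/2)$, and $\kappa_1<\kappa_2$. The infima below run over all procedures based on the pairs $(Y_k,X_k)$.

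### 3.1 Labels and weights

We first record what clustering can achieve.

**Proposition 3.1.** *For $d\ge3$ and $1/d<\kappa<1/2$, we have $\inf\sup_{\mathcal P(\delta)}\varphi_n=n^{-\omega+o(1)}$.*

**Theorem 3.1.** *For $d\ge3$ and $1/d<\kappa<1/2$,*
$$\inf_{\tilde\alpha_1}\sup_{\mathcal P(\delta)}\mathbb E|\tilde\alpha_1-\alpha_1|=\begin{cases}n^{-1/2+o(1)}&\text{if }\kappa\le\kappa_1,\\ n^{-\mu+o(1)}&\text{if }\kappa_1\le\kappa\le\kappa_2,\\ n^{-\omega+o(1)}&\text{if }\kappa\ge\kappa_2.\end{cases}$$
*If $\kappa<\kappa_1$, then $\sqrt n\,\mathbb E|\hat\alpha_1-\bar\alpha_1|\to0$ uniformly over $\mathcal P(\delta)$.*

The bound $\varphi_n+Cn^{-1/2}$ of Auray et al., applied to the best clustering procedure, therefore has the right exponent if and only if $\kappa\ge\kappa_2$. For $\kappa<\kappa_1$, the usual binomial confidence interval centred at $\hat\alpha_1$ is asymptotically valid.

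### 3.2 Component densities

Let $s\ge1$, and let $L$ be a sufficiently large constant depending on $s$. Let $\mathcal P_s(\delta)$ be the part of $\mathcal P(\delta)$ in which $f_1$ and $f_2$, extended by zero to $\mathbb R$, have Hölder norm of order $s$ at most $L$. Put
$$\mathcal R_n=\inf_{\tilde f_1,\tilde f_2}\ \sup_{\mathcal P_s(\delta)}\ \max_i\mathbb E\|\tilde f_i-f_i\|_1.$$
With observed labels, the minimax risk is of order $n^{-s/(2s+1)}$ (see Devroye and Györfi, 1985).

**Theorem 3.2.** *Let $d\ge3$, $s\ge1$, $1/d<\kappa<1/2$ and $\kappa^*=\min(\kappa_1,\kappa_3)$.*

*(a) If $\kappa<\kappa^*$, then $\sqrt{nh}\,\mathbb E\|\hat f_i-\bar f_i\|_1\to0$ uniformly over $\mathcal P(\delta)$ and $h\le1$. In particular $\mathcal R_n\asymp n^{-s/(2s+1)}$.*

*(b) If $\kappa>\kappa^*$, then $\mathcal R_n\ge n^{-s/(2s+1)+c}$ for some $c>0$ and all large $n$.*

*(c) If $d\in\{3,4\}$, then*
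$$-\frac{\log\mathcal R_n}{\log n}\longrightarrow\min\Big\{\frac s{2s+1},\ \max\Big(\omega,\frac{2s\mu}{2s+1}\Big)\Big\}.$$

**Remark 3.1.** We have $\kappa^*=\kappa_1$ for $d\le4$, and $\kappa^*=\kappa_3<\kappa_1$ for $d\ge5$. From dimension five on, there are thus separations at which unknown labels cost nothing for the weights but cost a power of $n$ for the densities. The obstruction comes from responses whose law depends on the side of the gap within a thin layer around it.

### 3.3 Non-uniform covariates

Keep Assumption 1, and let $p_1,p_2$ now be functions from $[0,1]^d$ to $[1/3,3]$.

**Theorem 3.3.** *Let $d\ge3$.*

*(a) Suppose that $|p_i(x)-p_i(x')|\le L|x-x'|^\gamma$, with fixed $L$ and $\gamma\in(0,1]$. There are $\kappa>1/d$ and estimators such that, for $\delta=n^{-\kappa}$ and uniformly over the model and $h\le1$,*
$$\sqrt n\,\mathbb E|\tilde\alpha_i-\bar\alpha_i|\to0,\qquad\sqrt{nh}\,\mathbb E\|\tilde f_i-\bar f_i\|_1\to0.$$

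*(b) Suppose that the $p_i$ are only measurable. For any sequence $\delta$ with $n\delta^d=o(\log n)$, the minimax risk for $\alpha_1$ is at least $n^{-1/d-o(1)}$.*

Auray et al. assume no smoothness of the covariate density. Part (b) shows that in this generality the order of their separation condition, logarithm included, cannot be improved by any root-$n$ estimator of the weights. Part (a) shows that any Hölder regularity allows a polynomial improvement.

## 4 Conclusion

For two uniform clusters bounded by Lipschitz graphs, a mixture can be estimated as well as with known labels across a gap polynomially narrower than the spacing of the data. We have found the exponent at which this stops, for the weights and for the densities. We have also found the exponent from which the misclassification error becomes the true cost for the weights.

Several questions remain. The factors $n^{o(1)}$ are not identified. For $d\ge5$ we give the oracle threshold for the densities but not the whole rate curve, and the exponent in Theorem 3.3(a) is not claimed to be sharp. The estimator uses $\delta$ and the vertical direction, and we have not treated clusters of general shape.

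## 5 Proofs

### 5.1 Proof of Theorem 2.1

**Lemma 5.1.** *With probability at least $1-n^{-d-1}$, we have $|\hat a-a|\le4w$ everywhere.*

*Proof.* Fix $B$, and let $g_j$ be the mean of $g$ on the $j$th box. Define $j_0$ by $j_0w\le\min_Ba<(j_0+1)w$. Then $g_j=p_1$ for $j<j_0$, and $\max_Ba\le(j_0+2)w$. Let $y=\max_{j_0\le j\le j_0+4}|g_j-p_1|$.

If $\max_Bb>(j_0+4)w$, then $g_{j_0+2}=0$ and $y\ge1/3$. Otherwise $g_{j_0+4}=p_2$, and
$$4p_1-4y\le\sum_{j=j_0}^{j_0+3}g_j\le4p_1+4|p_2-p_1|-p_1\frac\delta w\le4p_1+4y-\frac\delta{3w}.$$
In both cases $y\ge\delta/(24w)$. Hence $|g_j-g_{j-1}|\ge\delta/(120w)$ for some $j\in[j_0,j_0+4]$.

By Bernstein's inequality, $|\hat g_j-g_j|\le\delta/(1000w)$ in all boxes, except with probability $2w^{-d}\exp(-cn\delta^2w^{d-2})\le n^{-d-1}$. The selected index then lies in $[j_0,j_0+4]$. ∎

For an admissible field, put $\|F\|^2=\int\big(|F|^2/\delta^2+(\operatorname{div}F)^2\big)$. Let
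$$\sigma_n^2=\frac1{n\lambda}+|q_1-p_1|^2+|q_2-p_2|^2,$$
so that $\mathbb E\sigma_n^2\le C/(n\lambda)$.

**Lemma 5.2.** *If $F$ is admissible and depends only on $\mathcal A_1$, then*
$$\mathbb E\Big[\Big(T[F]-\int_{S_1}\operatorname{div}F\Big)^2\,\Big|\,\mathcal A_1\Big]\le C\sigma_n^2\|F\|^2.$$

*Proof.* For $v\in[1/8,7/8]$, integration in $v'$ gives
$$\chi(u,v)=\int\pi_{\delta/10}(u,u')\Big[p_1\Psi\Big(\frac{a(u')-v}\delta\Big)-p_2\Psi\Big(\frac{b(u')-v}\delta\Big)\Big]du'.$$
Suppose that $|v-a(u)|\le\delta/10$. On the support of $\pi_{\delta/10}(u,\cdot)$ we have $|a(u')-v|\le\delta/5$ and $b(u')-v\ge4\delta/5$. Hence $\chi(u,v)=p_1$. Likewise $\chi(u,v)=-p_2$ if $|v-b(u)|\le\delta/10$.

The functions $(\chi-p_1)\mathbb 1_{S_1}$ and $(\chi+p_2)\mathbb 1_{S_2}$ are therefore Lipschitz on the slab that supports $F$. Their products with $F$ have compact support, so the divergences of these products integrate to zero. This gives the basic identity
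$$\int g\operatorname{div}[(\chi+q_2)F]=p_1(p_1+q_2)\int_{S_1}\operatorname{div}F+p_2(q_2-p_2)\int_{S_2}\operatorname{div}F.\tag{5.1}$$
The squared conditional bias is thus at most $C\sigma_n^2\|F\|^2$.

For the variance, we use
$$|\Theta(x,x')|+\delta|\nabla_x\Theta(x,x')|\le C\delta^{-d}\,\mathbb 1\{|x-x'|\le\delta\}.\tag{5.2}$$
It implies $\mathbb E[\hat\chi(x)^2+\delta^2|\nabla\hat\chi(x)|^2]\le C/\lambda$. So the variance of $T[F]$ given $\mathcal A_1,\mathcal A_2$, averaged over $\mathcal A_2$, is at most $C\|F\|^2/(n\lambda)$.

The mean of $T[F]$ given $\mathcal A_1,\mathcal A_2$ is, up to a bounded factor and an additive constant, the average over $\mathcal A_2$ of the function
$$x'\mapsto\int g(x)\operatorname{div}_x[\Theta(x,x')F(x)]\,dx.$$
By (5.2) and Young's inequality, this function has $L_2$ norm at most $C\|F\|$. The variance of its average is at most $C\|F\|^2/n$. ∎

**Lemma 5.3.** *On the event of Lemma 5.1, $\int_{S_1}\operatorname{div}F_x=\mathbb 1_{S_1}(x)$ for $x\in\mathcal B\cap(S_1\cup S_2)$. Moreover $\|F_x\|^2\le C\delta^{-d}$, and for bounded $k$,*
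$$\Big\|\int_{\mathcal B}k(x)F_x\,dx\Big\|^2\le C\frac{w^2}{\delta^2}\int_{\mathcal B}k^2.$$

*Proof.* Without the factor $H$, the field is radial about $(u,v-\delta)$ and homogeneous of degree $1-d$, hence divergence free. Therefore
$$\operatorname{div}F_x(x')=H'(t)\,\pi_{(t+\delta)/10}(u,u').$$

The positive part has mass 1. It is supported where $-\delta/2\le t\le-\delta/4$ and $|u'-u|\le\delta/10$. This set lies in $S_1$ if $x\in S_1$, and outside $S_1$ if $x\in S_2$.

The negative part is supported where $v'\ge v+10w\ge a(u)+2w$ and $|u'-u|\le1.2w$. This set lies outside $S_1$, and the first claim follows.

Since $|H'|\le4/\delta$ and $d\ge3$, we have $\|F_x\|^2\le C\delta^{-2}\int_{\delta/2}^\infty y^{1-d}dy\le C\delta^{-d}$. Finally,
$$|F_x(x')|/\delta+|\operatorname{div}F_x(x')|\le C\delta^{-1}|x-x'|^{1-d}\,\mathbb 1\{|x-x'|\le11w\}.\tag{5.3}$$
The right side has integral at most $Cw/\delta$, so Young's inequality gives the last claim. ∎

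We now prove the theorem. We always have $|W_k|\le C\delta^{-2d}\le Cn^d$. The failure of the event in Lemma 5.1 therefore contributes $O(1/n)=O(e_n)$. We work on that event, and it suffices to treat one block.

*Weights.* We have
$$\int_{S_1}\operatorname{div}F_\star=\int(a-\hat a+4w)\,du=\operatorname{Leb}(S_1\cap\mathcal B),\qquad \|F_\star\|^2\le Cw^3/\delta^2.$$
By Lemma 5.2, $q_1T[F_\star]$ estimates $p_1\operatorname{Leb}(S_1\cap\mathcal B)$ with mean squared error at most $Ce_n^2$. The fraction of the block that falls in $S_1\cap\mathcal B$ estimates the same number, with variance at most $Cw/n\le Ce_n^2$. All observations below the band have label 1, and all those above it have label 2.

Truncation does not increase the distance to $\bar\alpha_1$, except on an event of probability at most $Ce^{-cn}$. This proves the first bound.

*Densities.* Let $\Xi=W-\mathbb 1_{S_1}$, and let $Z(t)$ be the block average of $\Xi(X_k)K_h(t,Y_k)$. Let $Z_0(t)$ be its mean given the auxiliary samples.

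Lemmas 5.2 and 5.3 give $\mathbb E\,\Xi(X)^2\le Cw/\lambda^2$. Hence $\mathbb E\|Z-Z_0\|_2^2\le Ce_n'^2/h$.

Put $k_t(x)=\mathbb E[K_h(t,Y)\mid X=x]$ and $F^t=\int_{\mathcal B}k_t(x)g(x)F_x\,dx$. By linearity of $T$ and Lemma 5.3,
$$Z_0(t)=T[F^t]-\int_{S_1}\operatorname{div}F^t.$$
Jensen's inequality gives $\int k_t(x)^2dt\le C/h$, so $\int\|F^t\|^2dt\le Cw^3/(\delta^2h)$. Lemma 5.2 now yields $\mathbb E\|Z_0\|_2^2\le Ce_n^2/h$.

Since $Z$ is supported in $[-1,2]$, we obtain
$$\mathbb E\|\hat\alpha_i\hat f_i-\bar\alpha_i\bar f_i\|_1\le C(e_n+e_n')/\sqrt h.$$
The second bound follows from the first, because $\hat\alpha_i\ge1/8$ and $\|\bar f_i\|_1\le\|K\|_1$. ∎

### 5.2 A family of hard instances

Fix a small $\varepsilon>0$, on which the constants may now depend. Put
$$A=n^\varepsilon,\qquad r=A\delta,\qquad R=A^2\delta,\qquad\bar\lambda=A^{2d}\lambda.$$
Choose $w_0$ with $1/w_0$ an integer and $n\delta^2w_0^{d-2}\asymp A^{-5}$. For small $\varepsilon$ we have $AR\le w_0\le1/A$ and $A^3\bar\lambda\le1$. Also $\lambda^2\ge n^{-d}$. Fix integers $m_0\ge d/\varepsilon$ and $M\ge(m_0+d)/\varepsilon$.

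Partition $[0,1]^{d-1}$ into $N=w_0^{1-d}$ cells of side $w_0$. The construction is carried out independently in each cell $B$. We write $\rho(u)$ for the distance from $u$ to $\partial B$, and $cQ$ for the concentric dilate of a cube $Q$.

**A random surface.** Let $\ell_Q$ denote the side of $Q$, and set
$$\Gamma=\frac12+\frac1{\log^2n}\sum_Q\ell_Q\,\xi_Q\,\beta_Q.$$
The sum runs over the dyadic subcubes of $B$ with $\ell_Q\ge\delta$ and $5Q\subset B$. The function $\beta_Q$ takes values in $[0,1]$, equals 1 on $2Q$, vanishes outside $3Q$, and is $C/\ell_Q$-Lipschitz. The $\xi_Q$ are independent, with a common $C^\infty$ density $\varpi$ supported in $[-1,1]$.

For $u,u'\in3Q$ we have $\rho(u)\ge\ell_Q$ and $\rho(u')\le4\rho(u)$. There are $O(\log n)$ scales. The following facts result.

- **(F1)** $\Gamma$ is $o(1)$-Lipschitz, and $|\Gamma-1/2|\le C\rho/\log^2n$.
- **(F2)** Its restrictions to $\{\rho\le t\}$ and $\{\rho>4t\}$ are independent.
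- **(F3)** If $8\delta\le t\le\rho(u)$, the sum contains a cube $Q\ni u$ with $t/8<\ell_Q\le t/4$. Its function $\beta_Q$ equals 1 within distance $t/16$ of $u$, and vanishes beyond distance $t/2$.

**Two families.** Let $\beta_0,\beta_1$ be $C/w_0$-Lipschitz functions with values in $[0,1]$. We require $\beta_0=1$ on $\frac1{16}B$ and $\beta_0=0$ off $\frac18B$. We require $\beta_1=1$ on $\frac14B$ and $\beta_1=0$ off $\frac12B$.

Let $\Upsilon$ be smooth and supported in $\{1<|t|<2\}$, with
$$|\Upsilon|\le1,\qquad\int t^i\Upsilon(t)\,dt=0\quad(0\le i<M),\qquad\int_{t<0}\Upsilon>0.$$
It exists because $\mathbb 1\{t<0\}$ is not a polynomial on that set.

For $\tau=\pm1$ and $j\in[0,M]$, put $b=a+\theta_j$, where $\theta_j=\delta+(j-1)\delta\beta_1$. The boundary $a$ and a function $\phi$ are given by one of two rules.

- **Family 1:** $a=\Gamma+\tau c_0w_0\beta_0$ and $\phi=0$.
- **Family 2:** $a=\Gamma$ and $\phi(u,v)=\tau\beta_0(u)\Upsilon\big((v-\Gamma(u))/r\big)$.

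For a small constant $c_0$ and $j\ge1$, the cells glue to functions $a,b$ as in Assumption 1. Values $j<1$ serve only in the analysis.

Let $X$ be uniform on $S=S_1\cup S_2$. Attach to it a mark $z=\pm1$ with conditional probability $(1+z\phi(X))/2$. The response $Y$ will be generated from $(X,z)$ by a fixed Markov kernel.

**Poissonization.** Let $G=\{a<v<b\}$ and $\psi(x,z)=-\mathbb 1_G(x)+z\phi(x)$. Then $|\psi|\le\mathbb 1\{|v-a(u)|\le2r\}$. Let $\Lambda$ be $2n$ times the product of Lebesgue measure and the uniform law of the mark.

A Poisson process with intensity $(1+\psi)\Lambda$ has at least $n$ points, except with probability $e^{-cn}$. It then provides an i.i.d. sample of size $n$. So it suffices to bound testing errors in the Poisson model, where the cells are independent.

Within one cell, let $\mathbb P_0$ be the law with intensity $\Lambda$. The likelihood ratio is $L_\psi=e^{-\Lambda(\psi)}\prod(1+\psi)$, the product running over the points. We have
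$$\mathbb E_0\prod_{i\le p}L_{\psi_i}=\exp\sum_{J\subset\{1,\dots,p\},\ \#J\ge2}\Lambda\Big(\prod_{i\in J}\psi_i\Big).\tag{5.4}$$

**Lemma 5.4.** *For $u_1,\dots,u_m\in B$, let $t_i=\min\{\rho(u_i),\min_{l<i}|u_i-u_l|\}$ and $y_i=\min\{1,Cr\log^2n/t_i\}$. For either value of $\tau$ and any $v_1,\dots,v_m$,*
$$\mathbb P\big(|a(u_i)-v_i|\le4r\text{ for all }i\big)\le\prod_iy_i,\qquad 8nr\int_By_i\,du_i\le iA^{-2}.\tag{5.5}$$
*If $O$ is the $\Lambda$-measure of the intersection of two independent layers $\{|v-a(u)|\le2r\}$, then $\mathbb EO^m\le m!\,A^{-2m}$ for all $m$.*

*Proof.* If $t_m<8\delta$, then $y_m=1$. Otherwise (F3) gives a coefficient that affects $a(u_m)$ and no earlier $a(u_l)$. Given the other coefficients, $a(u_m)$ has density at most $C\log^2n/t_m$. Induction on $m$ proves the first bound.

Since $d-1\ge2$, the function $1/|u-u_l|$ has integral at most $Cw_0^{d-2}$ over $B$. The term involving $\rho$ costs one more logarithm. Thus
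$$8nr\int_By_i\,du_i\le C\,i\,nr^2w_0^{d-2}\log^3n\le iA^{-2}.$$
Finally, $O\le8nr\operatorname{Leb}\{|a-a'|\le4r\}$. Expand the $m$th power, condition on $a'$, and integrate over $u_m,\dots,u_1$ in turn. ∎

Let $c_j=2^{-M}(-1)^{j+1}\binom Mj$. For $0<\vartheta\le1$, define two priors on $\{\pm1\}\times\{1,\dots,M\}$ by
$$\Pi_\pm(\tau,j)=\frac{1\pm\vartheta\tau c_j}{2M}.$$
Under both, $j$ is uniform, while $\mathbb E_\pm\tau=\pm\vartheta2^{-M}/M$. Let $P_\pm$ be the resulting laws of the process in one cell, averaged over $\Gamma$ as well.

**Lemma 5.5.** *In Family $\iota\in\{1,2\}$, the squared Hellinger distance between $P_+$ and $P_-$ is at most $C\vartheta^2\bar\lambda^\iota$.*

*Proof.* Write $dP_\pm/d\mathbb P_0=\bar L\pm\vartheta\Delta$. Then $|\Delta|\le\bar L$, and the squared Hellinger distance is at most $2\vartheta^2\mathbb E_0[\Delta^2/\bar L]$.

*Step 1: removing the edge of the cell.* For $t=4^iR$, $1\le i\le m_0$, let $E_t$ be the event that no point falls in
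$$\{t<\rho(u)\le4t,\ |v-1/2|\le4t\}.$$
These sets are disjoint, and each has $\Lambda$-measure at most $CnR^2w_0^{d-2}\le C/A$. Under the law $\bar L\,d\mathbb P_0$, the probability that no $E_t$ occurs is therefore at most $Cn^{-d}$. Since $\Delta^2/\bar L\le\bar L$, that event contributes at most $Cn^{-d}$.

By (F1), the displayed set contains the part of $G$ above $\{t<\rho\le4t\}$. On $E_t$, the likelihood factor of this ring is thus a constant, at most $1/\mathbb P_0(E_t)$. The factor from $\{\rho\le t\}$ does not depend on $(\tau,j)$ and has $\mathbb P_0$-mean 1. By (F2), its prior average factors out of both $\Delta$ and $\bar L$. Hence
$$\mathbb E_0[\mathbb 1_{E_t}\Delta^2/\bar L]\le\mathbb E_0[\Delta_t^2/\bar L_t]\le2\,\mathbb E_0\Delta_t^2+\mathbb P_0(\bar L_t<1/2).$$
The subscript $t$ means that $\psi$ is restricted to $\{\rho>4t\}$. We keep this restriction below, so all points satisfy $\rho>16R$.

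*Step 2: the lower tail of $\bar L_t$.* Let $p$ be even, and take $p$ independent draws $\psi_i$, with $(\tau,j)$ uniform. Let $O_J$ be the $\Lambda$-measure of the intersection of the restricted layers indexed by $J$. By (5.4) and inclusion–exclusion,
$$\mathbb E_0(\bar L_t-1)^p\le\sum_{\mathcal J}\mathbb E\prod_{J\in\mathcal J}(e^{O_J}-1).$$
Here $\mathcal J$ runs over the families of subsets of size at least two that cover $\{1,\dots,p\}$.

Each $O_J$ is bounded by the overlap of a pair. If $\#\mathcal J\ge m_0$, Hölder's inequality and Lemma 5.4 bound the term by $CA^{-2m_0}$.

Otherwise some $J\in\mathcal J$ has $\#J\ge p/m_0$. By (5.5), a given point belongs to a layer with probability at most $Cr\log^2n/R\le A^{-1/2}$. So $\mathbb EO_J\le2nA^{-p/(2m_0)}$. Using $e^{O_J}-1\le O_Je^{O_J}$, the Cauchy–Schwarz inequality and Lemma 5.4, the term is at most $C(\mathbb EO_J)^{1/2}$.

For $p$ fixed and large enough, Markov's inequality gives $\mathbb P_0(\bar L_t<1/2)\le Cn^{-d}$.

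*Step 3: the second moment of $\Delta_t$.* By (5.4),
$$\mathbb E_0\Delta_t^2=\sum_{m\ge1}\frac1{m!}\int\Omega_m^2\,d\Lambda^{\otimes m},\qquad\Omega_m=\frac1{2M}\sum_{j=1}^Mc_j\sum_{\tau=\pm1}\tau\,\mathbb E\,\psi_{\tau,j}^{\otimes m}.$$
As in Lemma 5.4, integration over heights and marks bounds the contribution of a set $\mathcal U$ of horizontal configurations by
$$(8nr)^m\int_{\mathcal U}\prod_iy_i\,du.\tag{5.6}$$
The terms with $m>m_0$ thus sum to at most $CA^{-2m_0}\le Cn^{-d}$.

Let $m\le m_0$. Call a configuration *crowded* if it contains at least $\iota$ pairs at distance at most $16R$. It can then be ordered so that each of the last $\iota$ points is within $16R$ of an earlier one. In (5.6), each such point contributes a factor at most $CnrR^{d-1}\le C\bar\lambda$, and each other point contributes a bounded factor. Crowded configurations therefore contribute at most $C\bar\lambda^\iota$.

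We claim that $|\Omega_m|\le CA^{-M/2}$ on the other configurations. There, each point is at distance more than $R$ from the rest, with one possible exception. In Family 2 there may be one pair at distance at most $R$, which is then more than $16R$ from all other points.

By (F3), each isolated point has a coefficient that affects no other point. The exceptional pair has a coefficient that shifts both of its heights equally and affects no other point. These coefficients have amplitudes $\sigma\ge R/(8\log^2n)$. Condition on all the remaining coefficients, and expand each $\psi$ into its gap term and its mark term. Every resulting expectation factorizes over the isolated points and the pair, and each factor is bounded by 1.

Below, $y$ and $y'$ denote numbers that do not depend on $j$.

- An isolated gap term gives the factor $-\int_0^{\theta_j(u)}\sigma^{-1}\varpi((y-x)/\sigma)\,dx$. Its $i$th derivative in $j$ is $O(A^{-i})$.
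- An isolated mark term gives a factor $O((r/\sigma)^M)=O(A^{-M/2})$, by Taylor's formula for $\varpi$ and the vanishing moments of $\Upsilon$.
- A pair with a gap term at $u$ and a mark term at $u'$ gives the factor
$$\pm\beta_0(u')\int_0^{\theta_j(u)}\Upsilon\Big(\frac{y'+x}r\Big)\frac1\sigma\varpi\Big(\frac{y-x}\sigma\Big)dx.$$
Its $i$th derivative in $j$ is $O(A^{-i})$. It vanishes at $j=0$, because $\beta_0(u')\ne0$ forces $\beta_1(u)=1$ and hence $\theta_0(u)=0$.

For a smooth function $U$ with $U(0)=0$, the sum $\sum_{j=1}^Mc_jU(j)$ is a multiple of an $M$th finite difference. Consequently
$$\Big|\sum_{j=1}^Mc_jU(j)\Big|\le\sup_{[0,M]}|U^{(M)}|.\tag{5.7}$$

In Family 1, all factors are isolated gap terms. Moreover $\psi_{+1,0}=\psi_{-1,0}$, since at $j=0$ the gap has zero thickness wherever $a$ depends on $\tau$. Applying (5.7) to the difference between the two values of $\tau$ proves the claim.

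In Family 2, products with an even number of mark terms cancel in the sum over $\tau$. Products with an isolated mark term are $O(A^{-M/2})$. Each remaining product consists of one mixed pair and isolated gap terms, and (5.7) applies to it. This proves the claim.

The configurations that are not crowded therefore contribute at most $Cn^{m_0}A^{-M}\le Cn^{-d}$. Since $n^{-d}\le\bar\lambda^\iota$, the three steps prove the lemma. ∎

### 5.3 Proof of Proposition 3.1

Predict label 1 below the graph of $\hat a$ and label 2 above it. Lemma 5.1 gives $\varphi_n\le Cw$.

For the lower bound, use Family 1 with $j=1$ and independent uniform signs $\tau_B$. Take $Y$ independent of everything else. By (5.4) and Lemma 5.4, the law of a cell given $\tau_B$ has $\chi^2$ divergence at most $\mathbb Ee^O-1=o(1)$ from $\mathbb P_0$. Every test of $\tau_B$ thus errs with probability at least $1/2-o(1)$.

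The box $\frac1{16}B\times\{|v-1/2|\le c_0w_0/2\}$ lies in $S_1$ if $\tau_B=1$, and in $S_2$ otherwise. The density on this box is always $1/(1-\delta)$. Given that $X_1$ falls in it, $\hat I_1$ is therefore a randomized test of $\tau_B$ based on the other observations. Summing over the cells gives a Bayes error of at least $cNw_0^d=cw_0$. Let $\varepsilon\to0$. ∎

### 5.4 Proof of Theorem 3.1

Theorem 2.1 gives the upper bound $C(n^{-1/2}+e_n)$ and the last assertion. The proportion of predicted labels in Section 5.3 has risk at most $C(n^{-1/2}+w)$. The lower bound $cn^{-1/2}$ holds even when the supports are known.

For the remaining lower bound, use Family 1 with $Y$ independent of $X$. Set
$$t=\min\Big\{w_0,\ \Big(\frac{w_0^{d+1}}{A^2\bar\lambda}\Big)^{1/2}\Big\},\qquad\vartheta=t/w_0.$$
Compare the prior $\Pi_+$ in all cells with the prior $\Pi_-$ in all cells. By Lemma 5.5, the squared Hellinger distance between the two laws of the whole process is at most $CN\vartheta^2\bar\lambda\le CA^{-2}$.

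Here $\alpha_1=\operatorname{Leb}(S_1)/\operatorname{Leb}(S)$. The prior mean of the numerator is $1/2\pm ct$, and that of the denominator is the same under both priors. Both are sums of $N$ independent terms with range at most $Cw_0^d$. Their standard deviations are thus $O(w_0^{(d+1)/2})=o(t)$.

With probability tending to one, the values of $\alpha_1$ under the two priors are separated by $ct$. The minimax risk is therefore at least $ct$. As $\varepsilon\to0$, the exponent $-\log t/\log n$ tends to
$$\max\Big\{\omega,\ \frac{(d+1)\omega+1-d\kappa}2\Big\}=\max\{\omega,\mu\}.$$
∎

### 5.5 Proof of Theorem 3.2

*Upper bounds.* For a kernel of sufficiently high order, $\mathbb E\|\bar f_i-f_i\|_1\le C(h^s+(nh)^{-1/2})$. Theorem 2.1 gives (a), and optimizing $h$ gives
$$\mathcal R_n\le C(n^{-1/2}+e_n+e_n')^{2s/(2s+1)}.$$
Using instead the predicted labels of Section 5.3 in place of the $W_k$, and their proportion in place of $\hat\alpha_1$, gives $\mathcal R_n\le C(n^{-s/(2s+1)}+w)$.

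Since $(\delta/w)^{d-2}\le\lambda$, we have $e_n'^2/e_n^2=\delta^2/(\lambda w^2)\le1$ for $d\le4$. This proves the upper bound in (c).

*Lower bounds.* Consider Family $\iota$, and put $\ell=w_0$ if $\iota=1$ and $\ell=r$ if $\iota=2$. Define
$$t=\min\Big\{\ell,\ \Big(\frac{\ell^2w_0^{d-1}}{A^2\bar\lambda^\iota}\Big)^{s/(2s+1)}\Big\},\qquad\vartheta=\frac t\ell,\qquad D=\Big\lfloor\frac{t^{-1/s}}{\log n}\Big\rfloor.$$
We show that
$$t^{2+1/s}\ge Aw_0^{d+1}\quad\Longrightarrow\quad\mathcal R_n\ge ct.\tag{5.8}$$

The hypothesis implies $D\le N$. Split the cells into $D$ groups of nearly equal size. Draw independent uniform signs $\sigma_l$, and use $\Pi_{\sigma_l}$ in every cell of group $l$. Since $(N/D)\vartheta^2\bar\lambda^\iota\to0$, Lemma 5.5 shows that every test of $\sigma_l$ errs with probability at least $1/2-o(1)$.

We now construct the response. Fix a smooth density $f_0$, supported in $[0,1]$, that is constant and positive on $[1/4,3/4]$. We take $L$ larger than its Hölder norm. Divide $[1/4,3/4]$ into $2D$ equal intervals indexed by $(l,z)$. Let $\zeta_{l,z}$ be copies of one smooth, compactly supported density, rescaled to these intervals.

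Fix a small constant $c_1$. If $X$ lies above group $l$ in the slab $\{|v-1/2|\le c_1\}$ and has mark $z$, draw $Y$ from $\zeta_{l,z}$. Let $m_{i,l,z}$ be the integral of $(1+z\phi)/2$ over the part of $S_i$ in this slab above group $l$. Let $\bar m_{i,l,z}$ and $\bar m_i$ be the prior means of $m_{i,l,z}$ and $\operatorname{Leb}(S_i)$.

Below the slab ($i=1$) and above it ($i=2$), draw $Y$ from
$$\frac{\bar m_if_0-\sum_{l,z}\bar m_{i,l,z}\zeta_{l,z}}{1/2-c_1}.$$
This is a density when $c_1$ is small. The rule generating $Y$ from $(X,z)$ does not depend on the draw from the prior, and
$$\operatorname{Leb}(S_i)\,f_i=\bar m_if_0+\sum_{l,z}(m_{i,l,z}-\bar m_{i,l,z})\,\zeta_{l,z}.\tag{5.9}$$

Given the signs, the mean of $m_{1,l,+1}-\bar m_{1,l,+1}$ is $\sigma_l$ times a positive number of order $t/D$. All the other coefficients in (5.9) have means $O(t/D)$. By Hoeffding's inequality, with probability tending to one, every coefficient is within
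$$w_0^d\sqrt{N/D}\,\log n=o(t/D)$$
of its mean. The last equality uses the hypothesis of (5.8).

On this event, the sum in (5.9) has Hölder norm $O(tD^s)=o(1)$, so the distribution belongs to $\mathcal P_s(\delta)$.

On interval $(l,+1)$, take a function $\eta_l$ with $|\eta_l|\le1$, $\int\eta_l=0$ and $\int\eta_l\zeta_{l,+1}\ge c$. On the same event, $\sigma_l\int\eta_lf_1\ge ct/D$. Use the sign of $\int\eta_l\tilde f_1$ as a test of $\sigma_l$. Each error of this test costs at least $ct/D$ in $\|\tilde f_1-f_1\|_1$. Summing over $l$ proves (5.8).

In Family 1, the hypothesis of (5.8) holds because $2+1/s\le d$, $Aw_0\le1$ and $A^3\bar\lambda\le1$. Letting $\varepsilon\to0$ gives, for every $d\ge3$,
$$\mathcal R_n\ge n^{-\max\{\omega,\,2s\mu/(2s+1)\}-o(1)}.$$
Together with the oracle lower bound, this proves (c). Since $\omega<1/3\le s/(2s+1)$, it also proves (b) for $d\le4$.

Let $d\ge5$. By nesting, it suffices to consider $\kappa$ slightly larger than $\kappa_3$. Since $\kappa_3<1/3$, we may assume that
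$$\kappa<\frac{2s\nu}{2s+1}<\frac s{2s+1}.$$
Use Family 2. For small $\varepsilon$, the second term attains the minimum defining $t$, and $t=n^{-2s\nu/(2s+1)+O(\varepsilon)}$.

The hypothesis of (5.8) now reads $r^2\ge A^3\bar\lambda^2w_0^2$. It holds for small $\varepsilon$, because $\lambda w_0/\delta\le C\lambda^{(d-3)/(d-2)}$ is polynomially small. This proves (b). ∎

### 5.6 Proof of Theorem 3.3

*(a)* Put $\varrho=n^{-1/(2d)}$, and fix an integer $m\ge4d/\gamma$. As $\kappa\downarrow1/d$, the exponents of $\lambda$, $w/\delta$ and $nw^d$ tend to zero, and $\omega\to1/d$. We can therefore fix $\kappa>1/d$ such that
$$w=o(\varrho),\qquad\varrho^\gamma w/\delta\le\varrho^{\gamma/2},\qquad w\lambda^{-4m}(1+nw^d)\to0.\tag{5.10}$$

Use $4m$ blocks. Each is processed with one pilot sample $\mathcal A_1$ and $2m-1$ pairs $(\mathcal A_2,\mathcal A_3)$. Across a bounded number of boxes, $p_i$ varies by $O(w^\gamma)=o(\delta/w)$. The proof of Lemma 5.1 therefore still applies.

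For $x\in\mathcal B$, define $q_1(x)$ and $q_2(x)$ from a histogram of $\mathcal A_1$ with cubes of side $\asymp\varrho$. Read it in the column of $x$, at a large constant multiple of $\varrho$ below and above $x$, and truncate to $[1/3,3]$. The lower cube lies in $S_1$. The upper cube lies in $S_2$ whenever $S_2$ comes within $12w$ of $x$.

By Bernstein's inequality, uniformly in $x$,
$$\big|g-q_1(x)\mathbb 1_{S_1}-q_2(x)\mathbb 1_{S_2}\big|\le C\varrho^\gamma\quad\text{within distance }12w\text{ of }x.$$
By increasing $C_0$, the exceptional probability can be made smaller than any fixed power of $1/n$. The exceptional event is negligible, since the labels defined below are polynomially bounded.

Identity (5.1) applies to the piecewise constant function in the last display. Comparing it with $g$ through (5.2) and (5.3), we find, for $x\in\mathcal B\cap S$,
$$\big|\mathbb E[T[F_x]\mid\mathcal A_1]-\mathbb 1_{S_1}(x)\big|\le C\varrho^\gamma w/\delta\le C\varrho^{\gamma/2}.$$

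In each sample $\mathcal A_2$ or $\mathcal A_3$, use only a Poisson number of observations, with mean half the block size, and normalize the sums by that mean. If a block is exhausted, set the labels to zero; this event has exponentially small probability and is negligible. We may thus treat these samples as Poisson processes. The means are unchanged, and the variance bound of Lemma 5.2 still gives $\mathbb E[T[F_x]^2\mid\mathcal A_1]\le C\lambda^{-2}$.

Inside the band, let $W(x)$ be the multilinear extension of the majority function, evaluated at the $2m-1$ independent copies of $T[F_x]$. On the diagonal, this polynomial is $O(|y|^m)$ near $y=0$ and $1+O(|1-y|^m)$ near $y=1$. Given $\mathcal A_1$, the error $\Xi=W-\mathbb 1_{S_1}$ therefore satisfies
$$|\mathbb E\,\Xi(x)|\le C\varrho^{m\gamma/2}\le C/n,\qquad\mathbb E\,\Xi(x)^2\le C\lambda^{-4m}.$$
Moreover, $\Xi(x)$ and $\Xi(x')$ are conditionally independent when $|x-x'|>24w$.

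In the notation of Section 5.1, it follows that
$$\mathbb E\|Z-Z_0\|_2^2\le\frac{Cw\lambda^{-4m}}{nh},\qquad\mathbb E\|Z_0\|_2^2\le C\big(w^d\lambda^{-4m}+n^{-2}\big)\frac wh.$$
Both are $o(1/(nh))$ by (5.10). The same computation with $K_h$ replaced by 1 applies to $\tilde\alpha_1=n^{-1}\sum_kW_k$. Truncation and normalization as in Section 2.3 complete the proof of (a).

*(b)* By nesting, we may assume that $1\le\lambda=o(\log n)$. Take cells of side $w_0\asymp\delta$, with $c_0w_0\ge\delta$. In each cell put $a_\tau=1/2+\tau c_0w_0\beta_0$ and $b_\tau=a_\tau+\delta$, and let $G_\tau$ be the gap.

For $y\in[0,2]$, consider the function equal to 0 on $G_\tau$, to $y$ on $G_{-\tau}\setminus G_\tau$, and to 1 elsewhere. Let $P_{\tau,y}$ be the Poisson law whose intensity is $2n$ times this function. When $y\in[1,2]$ in every cell, the normalized function is a density in the model. Note that $P_{+1,0}=P_{-1,0}$.

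Let $M=\lceil\varepsilon\log n\rceil$ and $y_j=1+j/M$ for $1\le j\le M$. Let $c_j$ now be the Lagrange weights for extrapolation from these nodes to 0. They satisfy
$$\sum_jc_j=1,\qquad\sum_jc_jy_j=0,\qquad\sum_j|c_j|\le(4e)^M.$$
The $M$th derivative of $y\mapsto P_{\tau,y}$ has total variation norm at most $(C\lambda)^M$. The interpolation remainder formula gives
$$\Big\|\sum_jc_jP_{\tau,y_j}-P_{\tau,0}\Big\|_{\mathrm{TV}}\le\frac{(C\lambda)^M}{M!}\le n^{-2},$$
where the last inequality uses $\lambda/M\to0$.

Give $(\tau,j)$ the priors $(1\pm(4e)^{-M}\tau c_j)/(2M)$, independently in all cells. There are at most $n$ cells, so the two laws of the whole process are at total variation distance $o(1)$.

Before normalization, the total mass has the same mean under both priors. The mean masses of $S_1$ differ by $(4e)^{-M}/M$ times the total volume of the sets $\{b_{-1}\le v\le a_{+1}\}$. This difference is at least $\delta n^{-C\varepsilon}$. The standard deviations of both masses are $O(\delta^{(d+1)/2})$, which is negligible for small $\varepsilon$.

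As in Section 5.4, the minimax risk is at least $c\,\delta n^{-C\varepsilon}$. Since $\delta\ge n^{-1/d}$, letting $\varepsilon\to0$ proves (b). ∎
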